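# Resolution Limit and Grid Dependence of MUSIC-Weighted Greedy Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The R-GBCD+ algorithm of Wei, Yuan and Ling estimates $R$ directions of arrival by weighting a greedy block selection rule with the MUSIC spectrum and stopping after $R$ supports. This paper determines what the weights achieve. We assume a uniform linear array, $L$ Gaussian snapshots of noncoherent sources at an SNR bounded above and below, a small regularization parameter, and a randomly shifted uniform grid of $M$ points. First, no dictionary coherence condition is needed. On a grid of suitable size, order $\Delta^{-(4R-2)}$ snapshots resolve sources at separation $\Delta$, which is optimal in the worst case. Second, refining the grid eventually does harm. For almost every scene of $R\ge3$ uncorrelated sources and $M\ge\sqrt L$, a source is missed with probability of exact order $\min\{1,M/L\}$, and no grid size gives the Cramér–Rao rate. On an open set of scenes, with the sources placed randomly within a grid cell, the best RMSE has order $L^{-1/4}$. Last, doubling the weights of previously selected blocks removes this defect and keeps the resolution.**

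***Index Terms*—Block coordinate descent, DOA estimation, MUSIC, super-resolution.**

## I. Introduction

Direction of arrival (DOA) estimation can be approached through subspaces, as in MUSIC [2], or through $\ell_{2,1}$-norm minimization on a grid [3]. Wei, Yuan and Ling [1] combine the two. Their greedy block coordinate descent (GBCD) algorithm updates the row that would move farthest. Its variant R-GBCD+ multiplies these distances by MUSIC weights and stops once $R$ supports are found. In their experiments it separates close sources and comes near the Cramér–Rao lower bound (CRLB).

The available theory explains neither observation. The weights leave the objective unchanged, so convergence results [1], [4] do not see their benefit. Support guarantees for GBCD concern the unweighted rule and require small mutual coherence [1] or restricted isometry [5], [6], both of which fail on a fine grid. Greedy methods designed for fine grids [7], [8] are analyzed for sources at least about a Rayleigh length apart. Subspace-aided pursuits [9]–[12] project out all earlier selections at every step, which R-GBCD+ does not do. The analyses of MUSIC in [13]–[15] do not cover selections that depend on a changing residual. We therefore ask: *how close can the sources be, and how fine should the grid be, for R-GBCD+ to find all of them?*

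We give three results. First, R-GBCD+ attains the optimal worst-case resolution exponent on a grid of suitable size, although the minimizer of its objective can fail even with unlimited snapshots. The exponent itself is known from super-resolution and mixture estimation [16], [17], and Prony's method attains its bounded-noise counterpart [18]. To our knowledge it has not been established for a greedy coordinate method. Second, for three or more sources in general position, we find the exact order of the probability of missing a source on fine grids. As $M\to\infty$, the estimator is consistent if and only if $M=o(L)$, and it never has the order of the CRLB. Finally, a one-line change gives the same resolution on all sufficiently fine grids, together with the asymptotic accuracy of MUSIC.

Section II sets up the problem. Section III treats resolution, Section IV the grid size, and Section V the refined rule. Section VI concludes, and the appendices contain the proofs.

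Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $(\cdot)^H$ and $(\cdot)^\dagger$ are the conjugate transpose and the pseudoinverse. Distances between spatial frequencies are measured on the circle. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Problem Formulation

An $N$-element uniform linear array has the unit steering vectors

$$\mathbf b(\omega)=N^{-1/2}[1,z,\ldots,z^{N-1}]^T,\qquad z=e^{-j\omega},\quad \omega=\pi\cos\theta .$$

There are $R$ sources at distinct $\omega_1,\ldots,\omega_R$, where $2\le R<N$ and $R$ is known. Put $\mathbf b_r=\mathbf b(\omega_r)$ and $\mathbf A=[\mathbf b_1,\ldots,\mathbf b_R]$. We observe $L\ge N$ independent zero-mean circular Gaussian snapshots with covariance

$$\mathbf\Gamma=\mathbf A\mathbf\Sigma\mathbf A^H+\sigma^2\mathbf I .$$

Both $\sigma^2$ and the eigenvalues of $\mathbf\Sigma$ lie in $[1/K,K]$. Unless stated otherwise, constants depend only on $N$ and $K$.

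Let $\hat{\mathbf\Gamma}$ be the sample covariance. The SVD-reduced data, divided by $\sqrt L$, form an $N\times R$ matrix $\mathbf X$ such that $\mathbf X\mathbf X^H$ is the best rank-$R$ approximation of $\hat{\mathbf\Gamma}$. Let $\mathbf P$ and $\hat{\mathbf P}$ project onto the noise subspaces of $\mathbf\Gamma$ and $\hat{\mathbf\Gamma}$, and put

$$e(\omega)=\|\hat{\mathbf P}\mathbf b(\omega)\|,\qquad Q(\omega)=e(\omega)^2 .$$

The grid $\mathcal G$ consists of $M$ equally spaced values of $\omega$, with spacing $\gamma=2\pi/M$. Its offset is uniform and independent of everything else. Almost surely $e>0$ on $\mathcal G$, and we assume this below. The objective is

$$F(\mathbf S)=\tfrac12\|\mathbf Z\|_F^2+\lambda\sum_{\nu\in\mathcal G}\|\mathbf s_\nu\|,\qquad \mathbf Z=\mathbf X-\sum_{\nu\in\mathcal G}\mathbf b(\nu)\mathbf s_\nu, \tag{1}$$

where the $\mathbf s_\nu$ are the rows of $\mathbf S$ and $\lambda\ge0$ is deterministic. Our rescaling does not affect any selection. It turns the parameter rule [1, (29)] into $\lambda=O(\sqrt{(\log M)/L})$.

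Write $\mathbf g(\omega)=\mathbf b(\omega)^H\mathbf Z$. Exact minimization over row $\nu$ changes that row by

$$\mathbf d_\nu=\Big(1-\frac{\lambda}{\|\mathbf s_\nu+\mathbf g(\nu)\|}\Big)_+(\mathbf s_\nu+\mathbf g(\nu))-\mathbf s_\nu$$

and lowers $F$ by at least $\frac12\|\mathbf d_\nu\|^2$. Moreover,

$$\|\mathbf d_\nu-\mathbf g(\nu)\|\le\lambda,\qquad \|\mathbf d_\nu\|=(\|\mathbf g(\nu)\|-\lambda)_+\ \text{ if }\mathbf s_\nu=\mathbf 0. \tag{2}$$

**R-GBCD+** starts from $\mathbf S=\mathbf 0$ and repeatedly updates a row that maximizes

$$\|\mathbf d_\nu\|/e(\nu), \tag{3}$$

with ties broken arbitrarily. It stops when $R$ distinct rows have been selected, and it returns their directions.

The source geometry enters through

$$\Delta=\min_{r\ne s}|\omega_r-\omega_s|,\qquad \kappa_r=\prod_{s\ne r}|\omega_r-\omega_s|,\qquad \kappa=\min_r\kappa_r\ge\Delta^{R-1}.$$

A *miss* occurs if some source is at distance at least $\Delta/4$ from every returned direction. Its probability is $P_{\rm miss}$. The MSE is the expected squared distance from a source to the nearest returned direction, averaged over the sources. A run that does not stop counts as a miss with error $\pi$.

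## III. Resolution Limit of R-GBCD+

### A. Performance Guarantee Without Coherence

Define

$$\varepsilon=\|\hat{\mathbf\Gamma}-\mathbf\Gamma\|,\qquad \delta=\varepsilon/\kappa^2,\qquad h=\delta+\gamma .$$

Let $I_r$ be the arc of radius $c_1\Delta$ about $\omega_r$. The small constants $c_1$ and $c_0$ are fixed in Appendix A. Our assumption is

$$h\le c_0\Delta,\qquad \lambda\le c_0\kappa. \tag{4}$$

Under (4), $e$ has a unique minimizer $\hat\omega_r$ on $I_r$. We call it the MUSIC estimate of $\omega_r$.

*Theorem 1:* For every realization satisfying (4), the following statements hold.

(a) R-GBCD+ stops within $C(h/\min_{\mathcal G}e)^2$ iterations. Each returned direction $\alpha$ satisfies, for some $r$,

$$|\alpha-\omega_r|\le Ch,\qquad |\alpha-\hat\omega_r|\le\gamma+Ch^2/\Delta. \tag{5}$$

(b) There are $R$ arcs of length at most $Ch^2/\Delta$, not depending on the grid offset, with the following property. If they contain no grid point, R-GBCD+ returns one direction for each source, namely the minimizer of $e$ on $\mathcal G\cap I_r$.

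*Proof:* See Appendix B. ■

### B. Number of Snapshots

*Corollary 1:* If $\gamma\le c_0\Delta/2$ and $\lambda\le c_0\kappa$, then

$$P_{\rm miss}\le C\exp(-cL\Delta^2\kappa^4)+\frac{C}{\Delta}\Big(\frac1M+\frac{M}{L\kappa^4}\Big). \tag{6}$$

*Proof:* Bernstein's inequality for the entries of $\hat{\mathbf\Gamma}$ bounds the probability that (4) fails by the first term. Given the data, an arc of length $\ell$ meets the grid with probability at most $\ell/\gamma$. Now use Theorem 1(b) and $\mathbb E h^2\le2\gamma^2+C/(L\kappa^4)$. ■

With $M\asymp\kappa^2\sqrt L$, the right side of (6) is small once $L$ is a large multiple of $\Delta^{-2}\kappa^{-4}$. This quantity is at most $\Delta^{-(4R-2)}$. The standard moment-matching argument [16], [17] shows that the exponent cannot be improved.

*Proposition 1:* Let $\Delta\le\pi/R$ and $L\le c\Delta^{-(4R-2)}$. There are two scenes of $R$ uncorrelated sources, with separation $\Delta$, powers in $[1,4^R]$ and $\sigma^2=1$, such that every estimator returning $R$ directions has $P_{\rm miss}\ge1/3$ in one of them.

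*Proof:* See Appendix C. ■

### C. Role of Early Stopping

The minimizer of (1) does not share this resolution. Our argument is of the Markov–Bernstein type used for atomic norms in [19].

*Proposition 2:* Fix two uncorrelated sources with $\Delta<\pi/(N-1)$. Let $L,M\to\infty$ and $0<\lambda\to0$. There is $\eta>0$ such that, with probability tending to one, every minimizer of (1) has a nonzero row at distance at least $\eta$ from both sources.

*Proof:* See Appendix C. ■

The two sources in [1, Fig. 6] satisfy this separation inequality. In that experiment L1-SVD produces a false alarm and R-GBCD+ does not.

## IV. Grid Size and Missed Sources

The term $M/L$ in (6) grows as the grid is refined. We now show that this reflects the algorithm itself. The numerator of (3) tilts each MUSIC peak slightly, and the tilt changes when a source is revisited. A neighboring grid point can then be selected and counted as another source.

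In this section $R\ge3$ and $\mathbf\Sigma=\operatorname{diag}(p_1,\ldots,p_R)$. The scene is fixed, constants may depend on it, and the sources may be numbered in any order. Let $\mathbf P_r=\mathbf I-\mathbf b_r\mathbf b_r^H$, and let $\mathbf P_{12}$ project onto the orthogonal complement of $\{\mathbf b_1,\mathbf b_2\}$. Put

$$\rho=\mathbf b_1^H\mathbf b_2,\qquad \mathbf u=\mathbf P_1\mathbf b_2,\qquad f(\omega)=\operatorname{Re}\big[\mathbf b'(\omega_2)^H\mathbf P_{12}\mathbf b(\omega)\,\mathbf b(\omega)^H\mathbf u\big].$$

Our first condition is

$$\rho\ne0,\qquad \sum_{r\ge3}p_rf(\omega_r)\ne0. \tag{C1}$$

Since $f'(\omega_2)=\|\mathbf P_{12}\mathbf b'(\omega_2)\|^2\|\mathbf u\|^2>0$, the trigonometric polynomial $f$ is nonconstant. Hence, for any powers, (C1) holds for almost all directions.

Next choose an $N\times R$ matrix $\mathbf Z_0$ with

$$\mathbf Z_0\mathbf Z_0^H=\mathbf A\mathbf\Sigma\mathbf A^H+\sigma^2(\mathbf I-\mathbf P). \tag{7}$$

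Up to a unitary right factor, $\mathbf Z_0$ is the limit of $\mathbf X$. Set $(i_1,i_2,i_3,i_4)=(1,2,1,2)$ and $\mathbf Z_k=\mathbf P_{i_k}\mathbf Z_{k-1}$. Let $\mathcal W$ be the open cone of positive weight vectors satisfying

$$w_{i_k}\|\mathbf b_{i_k}^H\mathbf Z_{k-1}\|>w_r\|\mathbf b_r^H\mathbf Z_{k-1}\|,\qquad r\ne i_k,\quad 1\le k\le4 .$$

Our second condition, needed only for coarse grids, is

$$\big(1/\|\mathbf P\mathbf b'(\omega_r)\|\big)_{r=1}^R\in\mathcal W. \tag{C2}$$

We call the sources *dithered* if each is displaced from its nominal direction by an independent uniform amount in $[0,\gamma]$. In that case (C1) and (C2) refer to the nominal scene.

*Theorem 2:* Assume (C1), with fixed or dithered sources. Let $L\to\infty$, $M=M_L\to\infty$ and $\lambda=o(L^{-1/3})$.

(a) If $M/\sqrt L$ is bounded below, then

$${\rm MSE}\asymp P_{\rm miss}\asymp\min\{1,M/L\}.$$

(b) For every such sequence $M_L\to\infty$, we have $L\cdot{\rm MSE}\to\infty$. Moreover, ${\rm MSE}\to0$ if and only if $M/L\to0$.

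(c) If $M/L\to\infty$, then $\liminf P_{\rm miss}$ can be made arbitrarily close to one by taking $p_1=t^2$ and $p_2=t$ with $t$ large and fixed.

(d) If (C2) also holds and the sources are dithered, then for every $M_L\to\infty$,

$${\rm MSE}\asymp P_{\rm miss}\asymp\min\Big\{1,\frac1M+\frac ML\Big\}.$$

For all $N>R\ge3$, conditions (C1) and (C2) hold on a nonempty open set of scenes.

*Proof:* See Appendix D. ■

*Remark 1:* In case (d), the best grid has $M\asymp\sqrt L$ and gives an RMSE of order $L^{-1/4}$, whereas the CRLB corresponds to $L^{-1/2}$. The parameter rule of [1] is covered whenever $\log M=o(L^{1/3})$. The constants in the lower bounds may be very small, so these misses need not appear in a few hundred Monte Carlo trials.

## V. A Refined Block Selection Rule

The failure comes from near ties between a selected row and its neighbors. We therefore replace (3) by

$$\tau_\nu\|\mathbf d_\nu\|/e(\nu), \tag{8}$$

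where $\tau_\nu=2$ if row $\nu$ has been selected before and $\tau_\nu=1$ otherwise. Favoring earlier coordinates is an idea of Fang, Fan, Sun and Friedlander [20]. Unlike band exclusion [7], it requires no exclusion radius, and so no knowledge of $\Delta$.

*Theorem 3:* Use rule (8). Under (4), the algorithm stops and returns exactly one direction $\alpha_r$ for each source, and (5) holds. Consequently, if $\gamma\le c_0\Delta/2$ and $\lambda\le c_0\kappa$, then

$$P_{\rm miss}\le C\exp(-cL\Delta^2\kappa^4).$$

If in addition the scene is fixed and $M/\sqrt L\to\infty$, then $L\,\mathbb E|\alpha_r-\hat\omega_r|^2\to0$, where both estimates are defined arbitrarily when (4) fails.

*Proof:* See Appendix B. ■

*Remark 2:* A row that has just been updated has zero descent distance. Thus (3) and (8) give the same run when $R=2$, and Theorem 3 then applies to the original algorithm. The defect in Theorem 2 begins at exactly three sources.

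## VI. Conclusion

In the model of Section II, MUSIC weights let an early-stopped coordinate method reach the optimal resolution exponent without a dictionary coherence condition. With three or more sources in general position, the original rule can count one source twice, and this prevents an MSE of order $1/L$ for every grid size. Rule (8) removes the effect. Coherent sources, vanishing noise and adaptively refined grids are not covered. We have also not determined the sharp dependence on $\Delta$ of the second term in (6).

## Appendix A: Auxiliary Lemmas

With $z_r=e^{-j\omega_r}$, put

$$q(\omega)=\prod_r(z-z_r),\qquad q_s(\omega)=\prod_{r\ne s}(z-z_r),\qquad t(\omega)=\min_r|\omega-\omega_r| .$$

Then $|q_s|\le C|q|/t$. For $|\omega-\omega_r|\le\Delta/4$ and $k=0,1,2$, the product rule gives

$$\begin{gathered}|q|\asymp\kappa_r|\omega-\omega_r|,\qquad |q'|\ge\kappa_r(c-C|\omega-\omega_r|/\Delta),\\ |q_s^{(k)}|\le C\kappa_r\Delta^{-k},\qquad |q^{(k)}|\le C\kappa_r\Delta^{1-k}.\end{gathered} \tag{9}$$

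*Lemma 1:* Row $r$ of $\mathbf A^\dagger$ has norm at most $C/\kappa_r$. Also,

$$\mathbf b(\omega)=\sum_s\frac{q_s(\omega)}{q_s(\omega_s)}\mathbf b_s+q(\omega)\mathbf m(\omega), \tag{10}$$

where $\mathbf m,\mathbf m',\mathbf m''$ are bounded by $C$ and $\|\mathbf P\mathbf m\|\ge c$.

*Proof:* Row $r$ of $\mathbf A^\dagger$ is the shortest row vector whose product with $\mathbf A$ is the $r$-th coordinate vector. The coefficients of $\sqrt N q_r/q_r(\omega_r)$ form one such vector, which gives the first claim.

Dividing each entry of $\mathbf b$ by the monic polynomial $q$, and writing the remainder in Lagrange form, gives (10). The quotients have bounded coefficients. Since $R<N$, there is a vector $\mathbf y$ with $\mathbf y^H\mathbf b=q$ and $\|\mathbf y\|\le C$. It is orthogonal to the columns of $\mathbf A$, and (10) gives $\mathbf y^H\mathbf m=1$. Hence $\|\mathbf P\mathbf m\|\ge1/\|\mathbf y\|$. ■

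In particular, $\mathbf P\mathbf b'(\omega_r)=q'(\omega_r)\mathbf P\mathbf m(\omega_r)\ne\mathbf 0$.

*Lemma 2:* If $c_1$ and then $c_0$ are small enough, (4) implies the following.

(i) $e(\omega)\ge c|q(\omega)|$ whenever $t(\omega)\ge C\delta$.

(ii) On $I_r$ we have $e(\omega)\le C\kappa_r(|\omega-\omega_r|+\delta)$ and $Q''\ge c\kappa_r^2$.

*Proof:* Weyl's inequality gives $\|\hat{\mathbf P}(\hat{\mathbf\Gamma}-\sigma^2\mathbf I)\|\le\varepsilon$. Therefore

$$\hat{\mathbf P}\mathbf A\mathbf\Sigma\mathbf A^H=\hat{\mathbf P}(\hat{\mathbf\Gamma}-\sigma^2\mathbf I)\hat{\mathbf P}-\hat{\mathbf P}(\hat{\mathbf\Gamma}-\mathbf\Gamma) \tag{11}$$

has norm at most $2\varepsilon$. By Lemma 1, $\|\hat{\mathbf P}\mathbf A\|\le C\varepsilon/\kappa$. The two projectors have equal rank, so $\|\hat{\mathbf P}-\mathbf P\|=\|\hat{\mathbf P}\mathbf A\mathbf A^\dagger\|\le C\delta$. Applying $\hat{\mathbf P}$ to (10) yields

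$$\mathbf E:=\hat{\mathbf P}\mathbf b=\sum_sq_s\mathbf a_s+q\hat{\mathbf P}\mathbf m,\qquad \|\mathbf a_s\|\le C\delta,\quad\|\hat{\mathbf P}\mathbf m\|\ge c,$$

where the $\mathbf a_s$ do not depend on $\omega$. Thus $e\ge|q|(c-C\delta/t)$, which proves (i).

On $I_r$, (9) gives the stated bound on $e=\|\mathbf E\|$. It also gives $\|\mathbf E'\|\ge\kappa_r(c-C(c_1+c_0))$ and $\|\mathbf E''\|\le C\kappa_r/\Delta$. Substituting these into $Q''\ge2\|\mathbf E'\|^2-2\|\mathbf E\|\|\mathbf E''\|$ proves (ii). ■

It follows that $\hat\omega_r$ is unique, that $|\hat\omega_r-\omega_r|\le C\delta$, and that

$$Q(\alpha)+Q(\beta)\ge2Q(\hat\omega_r)+c\kappa_r^2|\alpha-\beta|^2,\qquad\alpha,\beta\in I_r. \tag{12}$$

The next lemma covers both selection rules, with $\tau_\nu\equiv1$ for (3). Its interpolation step is a weighted version of Tropp's exact recovery argument [21].

*Lemma 3:* Assume (4). At any iteration before stopping, the largest score $T$ is at least $c/h$. If a direction $\alpha$ is selected for the first time, then $|\alpha-\omega_r|\le Ch$ for some $r$, and

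$$e(\alpha)\le\frac{e(\nu)}{\tau_\nu}+C\kappa_r\frac h\Delta|\alpha-\nu|\qquad\text{for all }\nu\in\mathcal G\cap I_r. \tag{13}$$

*Proof:* By (2),

$$\|\mathbf g(\nu)\|\le\lambda+Te(\nu)/\tau_\nu\qquad\text{for all }\nu\in\mathcal G. \tag{14}$$

Let $\nu_r$ be a grid point nearest to $\omega_r$. Then $e(\nu_r)\le C\kappa_rh$. A tilde will denote an object built from the nodes $\nu_r$. Their separation and distance products are comparable to $\Delta$ and $\kappa_r$, so (9) and Lemma 1 apply to them. In particular,

$$\|\hat{\mathbf P}\tilde{\mathbf A}\tilde{\mathbf A}^\dagger\|\le C\sum_re(\nu_r)/\kappa_r\le Ch\le\tfrac12 .$$

Hence all principal angles between the $R$-dimensional ranges of $\tilde{\mathbf A}$ and $\mathbf X$ are at most $\pi/6$.

Before stopping, $\mathbf S$ has fewer than $R$ nonzero rows. Choose a unit vector $\mathbf w$ with $\mathbf S\mathbf w=\mathbf 0$. Then $\mathbf Z\mathbf w=\mathbf X\mathbf w$, and $\|\mathbf X\mathbf w\|^2\ge\sigma^2-\varepsilon\ge c$. Therefore

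$$c\le\|(\tilde{\mathbf A}^\dagger)^H\tilde{\mathbf A}^H\mathbf Z\mathbf w\|\le C\sum_r\frac{\|\mathbf g(\nu_r)\|}{\kappa_r}\le C\Big(\frac\lambda\kappa+Th\Big).$$

For small $c_0$ this proves $Th\ge c$. Then (14) gives $\|\mathbf g(\nu_r)\|\le CTh\kappa_r$.

Since $F$ decreases, $\|\mathbf Z\|_F\le\|\mathbf X\|_F\le C\le C'Th$. Expanding $\mathbf g=\mathbf b^H\mathbf Z$ by (10) at the nodes $\nu_r$ now yields

$$\|\mathbf g\|\le CTh\Big(|\tilde q|+\sum_s|\tilde q_s|\Big)\ \text{everywhere},\qquad \|\mathbf g'\|\le CTh\kappa_r/\Delta\ \text{on }I_r. \tag{15}$$

At a newly selected $\alpha$, (2) gives $\|\mathbf g(\alpha)\|=\lambda+Te(\alpha)$. Suppose that $t(\alpha)$ exceeds both $\gamma$ and the threshold in Lemma 2(i). The distances from $\alpha$ to $\nu_s$ and to $\omega_s$ are then comparable for every $s$, so

$$cT|q(\alpha)|\le Te(\alpha)\le\|\mathbf g(\alpha)\|\le CTh|q(\alpha)|/t(\alpha).$$

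Thus $t(\alpha)\le Ch$ in all cases. Decrease $c_0$ so that $\alpha$ and $\alpha\pm\gamma$ lie in the corresponding $I_r$. Subtracting (14) from the equality at $\alpha$, and using the derivative bound in (15), proves (13). ■

## Appendix B: Proofs of Theorems 1 and 3

*Proof of Theorem 1:* By Lemma 3, every step has length at least $(c/h)\min_{\mathcal G}e$. Each step lowers $F$ by at least half its squared length, and $F(\mathbf 0)\le C$. This gives the iteration bound. Lemma 3 also gives the first inequality in (5).

Let $\alpha$ be a returned direction near $\omega_r$. Apply (13) with $\nu=\alpha\pm\gamma$, and multiply the resulting bound on $e(\alpha)-e(\nu)$ by $e(\alpha)+e(\nu)\le C\kappa_rh$. With $D(\omega)=Q(\omega+\gamma)-Q(\omega)$, we obtain

$$D(\alpha)\ge-\eta_r,\qquad D(\alpha-\gamma)\le\eta_r,\qquad \eta_r=C\kappa_r^2\gamma h^2/\Delta. \tag{16}$$

By convexity, $Q'(\alpha+\gamma)\ge-\eta_r/\gamma$ and $Q'(\alpha-\gamma)\le\eta_r/\gamma$. Since $Q'(\hat\omega_r)=0$ and $Q''\ge c\kappa_r^2$, the second inequality in (5) follows.

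For (b), restrict $D$ to those $\omega$ with $\omega,\omega+\gamma\in I_r$. There $D'\ge c\kappa_r^2\gamma$, so $\{|D|\le\eta_r\}$ is an arc of length at most $Ch^2/\Delta$. It does not depend on the offset. If it contains no grid point, (16) forces $D(\alpha-\gamma)<0<D(\alpha)$. Thus $\alpha$ is the unique minimizer of $Q$ on $\mathcal G\cap I_r$. Each source then receives at most one of the $R$ returned directions, and hence exactly one. ■

*Proof of Theorem 3:* The proof of Theorem 1(a) applies unchanged. Suppose that distinct directions $\alpha$ and $\beta$ near $\omega_r$ are first selected in this order. Put $a=C\kappa_r(h/\Delta)|\alpha-\beta|$. Applying (13) at these two iterations gives

$$e(\alpha)\le e(\beta)+a,\qquad e(\beta)\le\tfrac12e(\alpha)+a .$$

Hence $e(\beta)\le3a$ and $e(\alpha)\le4a$. For small $c_0$ this contradicts (12). So each source receives exactly one direction.

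The probability bound is the bound on the failure of (4) from Corollary 1. For a fixed scene, (5) gives $\mathbb E|\alpha_r-\hat\omega_r|^2=O(\gamma^2+L^{-2})$, which proves the last claim. ■

## Appendix C: Proofs of Propositions 1 and 2

*Proof of Proposition 1:* For $k=0,\ldots,2R-1$, assign power $\binom{2R-1}{k}$ to the direction $k\Delta/2$. The even indices form one scene and the odd indices form the other. The difference of their covariances is a finite difference of $\mathbf b\mathbf b^H$ of order $2R-1$, so its norm is at most $C\Delta^{2R-1}$.

The Kullback–Leibler divergence between the two sample laws is therefore at most $CL\Delta^{4R-2}$. By Pinsker's inequality, their total variation distance is at most $1/3$ when $c$ is small. No set of $R$ directions avoids a miss in both scenes, so the two miss probabilities sum to at least $2/3$. ■

*Proof of Proposition 2:* If the claim fails, there are instances with $\varepsilon,\gamma,\lambda\to0$ and minimizers whose nonzero rows all approach the two sources. Refer all phases to the array center, so that $\rho=\mathbf b_1^H\mathbf b_2\in(0,1)$.

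For $M\ge N$ we have $\sum_\nu\mathbf b(\nu)\mathbf b(\nu)^H=(M/N)\mathbf I$. The rows $(N/M)\mathbf b(\nu)^H\mathbf X$ therefore represent $\mathbf X$ exactly, which gives $\min F\le C\lambda$. Hence $\mathbf Z\to\mathbf 0$ and $\sum_\nu\|\mathbf s_\nu\|\le C$.

By optimality, $\mathbf Y=\mathbf Z/\lambda$ satisfies $\|\mathbf b(\nu)^H\mathbf Y\|\le1$ on $\mathcal G$, and $\mathbf b(\nu)^H\mathbf Y=\mathbf s_\nu/\|\mathbf s_\nu\|$ on the nonzero rows. In particular, $\mathbf Y$ is bounded. Pass to a subsequence along which $\mathbf X\to\mathbf Z_0$ as in (7), $\mathbf Y\to\mathbf Y_0$, and the sum of the rows near $\omega_r$ tends to a vector $\mathbf s_r$.

Then $\mathbf Z_0=\mathbf b_1\mathbf s_1+\mathbf b_2\mathbf s_2$. The Gram matrix of $\mathbf s_1,\mathbf s_2$ is thus $\mathbf\Sigma+\sigma^2(\mathbf A^H\mathbf A)^{-1}$, whose off-diagonal entry is negative. Also $\mathbf b_r^H\mathbf Y_0=\mathbf s_r/\|\mathbf s_r\|$.

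Now $\psi(\omega)=\operatorname{Re}[\mathbf b(\omega)^H\mathbf Y_0\mathbf s_1^H]/\|\mathbf s_1\|$ is a real trigonometric polynomial of degree at most $N-1$ in $\omega/2$. It satisfies $|\psi|\le1$, $\psi(\omega_1)=1$ and $\psi(\omega_2)<0$. M. Riesz's lemma [22] states that a real trigonometric polynomial of degree at most $n$, bounded by one and equal to one at $x_0$, is at least $\cos n(x-x_0)$ for $|x-x_0|\le\pi/n$. Hence $\psi(\omega_2)\ge\cos((N-1)\Delta/2)>0$, a contradiction. ■

## Appendix D: Proof of Theorem 2

We compute the change of tilt, show how it causes a miss, and then estimate the probabilities.

### 1) The limiting iterations

Put $\mathbf v=\mathbf u^H\mathbf Z_0\ne\mathbf 0$. Direct calculation gives

$$\mathbf b_2^H\mathbf Z_1=\mathbf v,\qquad \mathbf b_1^H\mathbf Z_2=-\rho\mathbf v,\qquad \mathbf Z_3=\mathbf Z_1-\mathbf u\mathbf v,\qquad \mathbf b_2^H\mathbf Z_3=|\rho|^2\mathbf v. \tag{17}$$

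Also $\mathbf b_{i_k}^H\mathbf Z_k=\mathbf 0$. Thus $\mathcal W$ is nonempty, since it contains all weights with $w_1\gg w_2\gg w_3,\ldots,w_R$.

For $k=2,4$, let $\mu_k$ be the derivative of $\log\|\mathbf b(\omega)^H\mathbf Z_{k-1}\|$ at $\omega_2$. Writing $\mathbf b_2'=\mathbf b'(\omega_2)$, we have

$$\mu_2=\frac{\operatorname{Re}(\mathbf b_2'^H\mathbf Z_1\mathbf v^H)}{\|\mathbf v\|^2},\qquad \mu_4=\frac{\mu_2-\operatorname{Re}(\mathbf b_2'^H\mathbf u)}{|\rho|^2}.$$

Using $\|\mathbf u\|^2=1-|\rho|^2$ and $\mathbf P_{12}=\mathbf P_1-\mathbf u\mathbf u^H/\|\mathbf u\|^2$, we obtain

$$\frac{|\rho|^2\|\mathbf v\|^2}{\|\mathbf u\|^2}(\mu_4-\mu_2)=\operatorname{Re}\big(\mathbf b_2'^H\mathbf P_{12}\mathbf Z_0\mathbf Z_0^H\mathbf u\big)=\sum_{r\ge3}p_rf(\omega_r).$$

By (C1), $\mu_4\ne\mu_2$. Reversing the orientation of the $\omega$ axis if necessary, fix numbers $\mu_2<k_-<k_+<\mu_4$.

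### 2) A sufficient condition for a miss

Let $H$ be a positive integer multiple of $\gamma$, with $H\to0$ and $\lambda^3=o(H)$. For a small fixed interval $I$ about the nominal $\omega_2$, define

$$\phi_\pm(\omega)=Q(\omega+H)-\exp(2k_\pm H)Q(\omega),\qquad J=\{\alpha\in I:\phi_-(\alpha-H)<0<\phi_+(\alpha)\}.$$

The set $J$ does not depend on the grid offset. Put $e_r^*=\min_{\mathcal G\cap I_r}e$.

*Lemma 4:* For large $L$, uniformly over realizations with $\varepsilon\le L^{-1/4}$, the following statements hold.

(i) $J$ is an interval of length at most $H-c(Q(\hat\omega_2)+H^2)$. It is empty if this number is negative.

(ii) Suppose that a positive multiple of $(1/e_r^*)_r$ lies in a fixed compact subset of $\mathcal W$. If $J\cap\mathcal G=\emptyset$, then a miss occurs.

*Proof:* Near $\omega_2$ we have $c\le Q''\le C$, and $|Q'|$ is as small as desired if $I$ is short and $L$ is large. Hence $cH\le\phi_\pm'\le CH$ on a neighborhood of $I$, and $J$ is an interval.

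Let $\alpha,\alpha'\in J$. Since $\phi_-(\alpha'-H)<0$, we have $\phi_+(\alpha'-H)\le-cHQ(\alpha'-H)$. As $\phi_+(\alpha)>0$, it follows that

$$\alpha-\alpha'+H\ge cQ(\alpha'-H).$$

Also $Q(\alpha')\le2Q(\alpha'-H)$, so (12) gives $Q(\alpha'-H)\ge c(Q(\hat\omega_2)+H^2)$. This proves (i).

For (ii), a unitary right factor does not affect the selections, so we may assume $\mathbf X=\mathbf Z_0+o(1)$. By Theorem 1, all selections are within $Ch=o(1)$ of a source. So are the grid points that attain the $e_r^*$.

Suppose that the residual before iteration $k\le4$ is $\mathbf Z_{k-1}+o(1)$. By (2), the best score within $Ch$ of $\omega_r$ is

$$\big(\|\mathbf b_r^H\mathbf Z_{k-1}\|+o(1)\big)/e_r^* .$$

By the definition of $\mathcal W$, iteration $k$ selects a point near source $i_k$, and the next residual is $\mathbf Z_k+o(1)$. If two distinct points near one source are selected, then some other source is missed. In the absence of a miss, the first four selections must therefore be $\beta,\alpha,\beta,\alpha$, with $\beta$ near $\omega_1$ and $\alpha$ near $\omega_2$.

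Let $G_k(\omega)=\|\mathbf g(\omega)\|-\lambda$ just before iteration $k$. For $k=2,4$, its logarithmic derivative is $\mu_k+o(1)$ on $[\alpha-H,\alpha+H]$. At iteration 2, the point $\alpha$ scores at least as high as $\alpha-H$. Thus

$$\frac{Q(\alpha)}{Q(\alpha-H)}\le\frac{G_2(\alpha)^2}{G_2(\alpha-H)^2}<\exp(2k_-H). \tag{18}$$

Let $\mathbf s$ be row $\alpha$ after iteration 2, so that $\mathbf s=\mathbf v+o(1)$. Put $\hat\rho=\mathbf b(\beta)^H\mathbf b(\alpha)$. Immediately after a row is updated, its correlation with the residual has norm at most $\lambda$. Hence the third step equals $-\hat\rho\mathbf s+O(\lambda)$, and before iteration 4 we have $\mathbf g:=\mathbf g(\alpha)=|\hat\rho|^2\mathbf s+O(\lambda)$.

The unit vector $\mathbf n=(\mathbf s+\mathbf g)/\|\mathbf s+\mathbf g\|$ thus differs from $\mathbf g/\|\mathbf g\|$ by $O(\lambda)$. Consequently,

$$\|\mathbf d_\alpha\|^2=\|\mathbf g-\lambda\mathbf n\|^2=(\|\mathbf g\|-\lambda)^2+\lambda\|\mathbf g\|\,\Big\|\mathbf n-\frac{\mathbf g}{\|\mathbf g\|}\Big\|^2=G_4(\alpha)^2+O(\lambda^3).$$

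At iteration 4, the point $\alpha$ scores at least as high as $\alpha+H$. Since $\lambda^3=o(H)$,

$$\frac{Q(\alpha+H)}{Q(\alpha)}\ge\frac{G_4(\alpha+H)^2}{G_4(\alpha)^2+O(\lambda^3)}>\exp(2k_+H). \tag{19}$$

By (18) and (19), $\alpha\in J\cap\mathcal G$. This proves (ii). ■

### 3) The depths of the MUSIC nulls

Put $\zeta_r=\sqrt L\,e(\hat\omega_r)$ and $\mathbf x_r=(\mathbf A\mathbf\Sigma\mathbf A^H)^\dagger\mathbf b_r$. Multiplying (11) by $\mathbf x_r$, and using $\mathbf P\mathbf\Gamma\mathbf x_r=\mathbf 0$, gives

$$\hat{\mathbf P}\mathbf b_r=-\mathbf P\hat{\mathbf\Gamma}\mathbf x_r+O(\varepsilon^2).$$

The components of a snapshot in the signal and noise subspaces are independent, and the $\mathbf x_r$ are linearly independent. By the central limit theorem, the vectors $\sqrt L\hat{\mathbf P}\mathbf b_r$ converge jointly to a nondegenerate circular Gaussian family in the noise subspace. The $r$-th member has covariance $\sigma^2(\mathbf x_r^H\mathbf\Gamma\mathbf x_r)\mathbf P$, where

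$$\mathbf x_r^H\mathbf\Gamma\mathbf x_r=p_r^{-1}+\sigma^2p_r^{-2}[(\mathbf A^H\mathbf A)^{-1}]_{rr}. \tag{20}$$

The same limit holds with dither, because the displacements tend to zero.

For $|\omega-\omega_r|=O(\varepsilon)$, we have

$$\hat{\mathbf P}\mathbf b(\omega)=\hat{\mathbf P}\mathbf b_r+(\omega-\omega_r)\mathbf P\mathbf b'(\omega_r)+O(\varepsilon^2).$$

Thus $(\zeta_r)$ converges in law to $(\zeta_r^\infty)$, where $\zeta_r^\infty$ is the distance from the $r$-th Gaussian vector to the real line spanned by $\mathbf P\mathbf b'(\omega_r)$. The noise subspace has real dimension at least two. The limit law therefore gives positive probability to every open box in $(0,\infty)^R$.

### 4) Fine grids

Suppose that $\gamma\sqrt L$ is bounded. Since $e$ is Lipschitz,

$$\zeta_r\le\sqrt L\,e_r^*\le\zeta_r+C\gamma\sqrt L .$$

Because $\mathcal W$ is a nonempty open cone, we can choose a bounded open box of sufficiently large values of $(\zeta_r)$ on which the weight hypothesis of Lemma 4(ii) holds for every offset. With probability bounded below, $(\zeta_r)$ lies in this box and $\varepsilon\le L^{-1/4}$. On this event, Lemma 4(i) bounds the length of $J$ by $H-c_2/L$, for some $c_2>0$.

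If $\gamma\ge c_2/(2L)$, take $H=\gamma$. Given the data, $J$ avoids the grid with probability at least $\min\{1,c_2/(L\gamma)\}$. If $\gamma<c_2/(2L)$, take for $H$ a multiple of $\gamma$ in $[c_2/(2L),c_2/L)$. Then $J$ is empty. In both cases $\lambda^3=o(H)$, so $P_{\rm miss}\ge c\min\{1,M/L\}$.

Corollary 1 gives the matching upper bound. Theorem 1 also yields

$$cP_{\rm miss}\le{\rm MSE}\le C(P_{\rm miss}+\gamma^2+1/L). \tag{21}$$

This proves (a).

Quantization alone gives ${\rm MSE}\ge\gamma^2/12$, so $L\cdot{\rm MSE}\to\infty$ along any subsequence with $M/\sqrt L\to0$. Together with (a), (6) and (21), this proves (b).

If $M/L\to\infty$, then $\sqrt Le_r^*-\zeta_r\to0$. For any compact subset of $\mathcal W$, the case of empty $J$ eventually applies. Hence

$$\liminf P_{\rm miss}\ge\Pr\{(1/\zeta_r^\infty)_r\in\mathcal W\}.$$

Now take $p_1=t^2$ and $p_2=t$, and let $t\to\infty$. By (20), these weights have orders $t,\sqrt t,1,\ldots,1$ in probability. All correlations with $\mathbf Z_0$ are $O(t)$, and that of $\mathbf b_1$ is at least $t$. All correlations with $\mathbf Z_1,\mathbf Z_2,\mathbf Z_3$ are $O(\sqrt t)$. Among them, those in (17) have order $\sqrt t$, and that of the source just selected is zero. The displayed probability therefore tends to one, which proves (c).

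### 5) Coarse grids

By (a), (6), (21) and a subsequence argument, the estimate in (d) reduces to showing $P_{\rm miss}\ge c\gamma$ when $\gamma\sqrt L\to\infty$. Take $H=\gamma$. With probability tending to one, $\varepsilon\le\sqrt\gamma L^{-1/4}=o(\gamma)$. On this event,

$$e(\omega)=\|\mathbf P\mathbf b'(\omega_r)\|\,|\omega-\omega_r|+o(\gamma)\qquad\text{for }|\omega-\omega_r|\le2\gamma. \tag{22}$$

Fix a small $\eta>0$. With probability $(2\eta)^{R-1}$, the dither puts every $(\omega_r-\omega_2)/\gamma$ within $\eta$ of an integer. Given the dither and the data, Lemma 4(i) shows that $J$ avoids the grid with probability at least $c\gamma$.

Suppose that all these events occur. By (22), $J$ contains every point within $(\frac12-\eta)\gamma$ of $\omega_2$. Each source is therefore at distance between $(\frac12-2\eta)\gamma$ and $\gamma/2$ from the grid. By (22) and the convexity of $Q$,

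$$e_r^*=\|\mathbf P\mathbf b'(\omega_r)\|\,\gamma\big(\tfrac12+O(\eta)+o(1)\big).$$

For small $\eta$, condition (C2) and Lemma 4(ii) give a miss, as required.

It remains to exhibit scenes satisfying both conditions. Take each $\omega_r$ close to $2\pi r/N$, so that the $\mathbf b_r$ are nearly orthonormal, and choose these directions to satisfy (C1). The weights in (C2) stay bounded above and below near this configuration. Let $p_1=t^2$ and $p_2=t$. As $t\to\infty$, the vectors $(\|\mathbf b_r^H\mathbf Z_{k-1}\|)_r$ for $k=1,\ldots,4$ become proportional to $(|\mathbf b_r^H\mathbf y|)_r$, with

$$\mathbf y=\mathbf b_1,\quad\mathbf P_1\mathbf b_2,\quad\mathbf P_2\mathbf b_1,\quad\mathbf P_1\mathbf b_2,$$

respectively. Each limit is close to the coordinate vector with index $i_k$. Thus (C2) holds for large $t$. Both conditions are open, which completes the proof. ■
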